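# Weight Decay meets Group Theory: How Much of a Multiplication Table Must a Network See?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many random entries of the multiplication table of a group $G$ of order $N$ a weight-decayed ReLU network needs in order to predict the others confidently. This is the standard grokking task, and existing generalization guarantees for it concern modular addition. We answer the question for every finite group, up to logarithmic factors, for global minimizers of arbitrarily large width. For two-layer networks the answer is $N\cdot D(G)$, where $D(G)$ is the least $d$ such that the irreducible representations of dimension at most $d$ distinguish all elements of $G$. This is about $N$ for abelian and symmetric groups, $N^{4/3}$ for $\mathrm{PSL}_2(p)$, and $N^{3/2}$ for the affine group. Depth removes the dependence on $G$. In a parallel network of depth $L$, weight decay acts as an $\ell_{2/L}$ penalty on the subnetworks, and we deduce that $N^{1+O(1/\sqrt L)}$ samples suffice for every group. At depth of order $\log^2N$ this matches the lower bound $\Omega(N)$.

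## 1 Introduction

*How much data* does a network need before it *groks*? Power et al. (2022) trained networks on part of an operation table. With enough entries, and especially with weight decay, the networks eventually completed the table. With fewer they only memorized. We study the statistical problem behind this experiment:

- Let $G$ be an unknown group of order $N$, whose elements are unstructured symbols. Given $n$ random triples $(a,b,ab)$, when does a network trained with weight decay predict the product of a new pair?

**The critical sample size.** Varma et al. (2023) attribute the threshold to a competition. Memorizing requires more weight norm as the sample grows, while generalizing does not. They locate the crossing point experimentally. For addition modulo $N$, Mohamadi et al. (2024) prove that permutation-equivariant kernels need $\Omega(N^2)$ samples, and that quadratic networks with large $\ell_\infty$ margin need only $\tilde O(N^{5/3})$. For general groups, Tian (2025) shows that about $d^2N\log N$ samples preserve the local maxima of a feature-learning energy that belong to $d$-dimensional representations.

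None of these results determines the threshold for a general group. We know of no superlinear lower bound for weight-decayed networks outside the kernel regime. So the following question has remained open: *Can weight decay learn every group from a nearly linear number of samples, and if not, which property of the group sets the price?*

**Parallel networks and weight decay.** Our starting point is the work of Zhang and Wang (2023) on nonparametric regression. They consider sums of many depth-$L$ ReLU subnetworks, where weight decay becomes an $\ell_{2/L}$ penalty on the amplitudes of the subnetworks. For $L>2$ they bound the entropy of the resulting class independently of the number of subnetworks.

We use this view at both ends of the range of depths. At $L=2$ the penalty is $\ell_1$, so the cost of a table depends on how well one neuron can correlate with it. At large $L$ the penalty nearly counts subnetworks, so the cost depends on how compactly the table can be computed.

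| | Groups | Model | Samples |
|---|---|---|---|
| Mohamadi et al. (2024) | cyclic | quadratic, $\ell_\infty$ margin | $\tilde O(N^{5/3})$ |
| Huang and Li (2025) | cyclic | sine, constant width | $\tilde O(N)$ |
| Tian (2025) | all | feature-learning energy | $\tilde O(d^2N)$, for stability of features |
| **Theorem 1** | all | two-layer ReLU, weight decay | $\tilde\Theta(N\,D(G))$ |
| **Theorem 2** | all | deep parallel ReLU, weight decay | $\tilde\Theta(N)$ |

**Summary of results.**

1. The critical sample size of wide two-layer ReLU networks is $\tilde\Theta(N D(G))$ for every finite group. For a nonabelian simple group, the test cross-entropy below this size is essentially no better than that of uniform guessing.
2. A single deep parallel architecture learns all groups of order $N$ from $\tilde O(N)$ samples, however many subnetworks it has.
3. Depth therefore reduces the sample complexity of this task by a polynomial factor, as large as $\sqrt N$ up to logarithms.

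## 2 Preliminary

### 2.1 Notation and Problem Setup

Throughout, $N$ exceeds an absolute constant. The symbol $\lesssim$ hides absolute constants, and $\tilde O,\tilde\Theta$ also hide fixed powers of $\log N$. "With high probability" means with probability $1-O(1/N)$. We write $\mathcal N(\mathcal F,\delta)$ for the covering number in the supremum norm.

The inputs $(a_i,b_i)$, $i\le n$, are independent and uniform on $G\times G$, with labels $a_ib_i$. Put $k=n/N$. The uniform and empirical distributions are $\mathbb P$ and $\mathbb P_n$.

A parallel network with $M$ subnetworks maps one-hot inputs to logits:
$$F_\theta(a,b)=\sum_{j=1}^M \mathbf W_j^{(L)}\sigma\big(\cdots\sigma(\mathbf W_j^{(1)}(\boldsymbol e_a,\boldsymbol e_b))\big)\in\mathbb R^G,\qquad \sigma(z)=\max(z,0).$$
For $L=2$ each subnetwork is one neuron, which gives the ordinary two-layer network
$$F_\theta(a,b)_c=\sum_{j=1}^M w_j(c)\,\sigma\big(u_j(a)+v_j(b)\big).$$
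There are $3N$ *symbols*: left operands, right operands and labels. Their *embeddings* are the vectors $(u_j(a))_j$, $(v_j(b))_j$ and $(w_j(c))_j$.

The training loss $\hat{\mathcal L}(\theta)$ is the sample mean of either the softmax loss or the sigmoid (one-versus-all) loss with offset $-\log N$:
$$\ell_{\rm soft}(z,y)=\log\sum_c e^{z_c-z_y},\qquad \ell_{\rm sig}(z,y)=\log(1+Ne^{-z_y})+\sum_{c\ne y}\log(1+e^{z_c}/N).$$
Expanding $e^{\ell_{\rm sig}}$ shows that $\ell_{\rm soft}\le\ell_{\rm sig}$. Statements hold for both losses unless we say otherwise. We study
$$\hat\theta\in\arg\min_\theta\ \hat{\mathcal L}(\theta)+\lambda\|\theta\|_2^2,\qquad \lambda\ge N^{-10}.\tag{1}$$
The exponent $10$ could be any constant.

The test error $\mathrm{Err}(\theta)$ is the probability that the softmax of $F_\theta(a,b)$ gives $ab$ probability less than $2/3$. For $Y\subseteq G$, we define $\mathrm{Err}_Y$ in the same way with the softmax restricted to $Y$. Inputs with $ab\notin Y$ then count as errors.

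### 2.2 The Representation Dimension

Let $D=D(G)$ be the least $d$ such that the irreducible complex representations of dimension at most $d$ have trivial common kernel. Always $D\le\sqrt N$.

Let $K$ be the common kernel of the irreducible representations of dimension less than $D$, with $K=G$ if $D=1$. It is a normal subgroup with $|K|\ge2$. For a nonabelian simple group, $K=G$. Standard character tables give the following values.

| $G$ | abelian | $S_m$, $m\ge5$ | $\mathrm{PSL}_2(p)$ | affine maps $x\mapsto ax+b$ of $\mathbb F_p$ |
|---|---|---|---|---|
| $D$ | $1$ | $m-1$ | $(p\pm1)/2$ | $p-1$ |
| $ND$ | $N$ | $\tilde\Theta(N)$ | $\Theta(N^{4/3})$ | $\Theta(N^{3/2})$ |

## 3 Main Results: Shallow and Deep ReLU Networks

**Theorem 1 (two layers).** *There is an absolute constant $C$ such that the following holds for every $G$, for $L=2$ and every $M\ge D\log^CN$.*

*(a) Let $N/2\le n\le ND/\log^CN$. For any $\lambda\ge N^{-10}$, with high probability every solution of (1) has test loss*
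$$\mathbb E\,\ell_{\rm soft}\ \ge\ \log|K|-\tilde O\big(\sqrt{n/(ND)}\big).$$
*If also $\hat{\mathcal L}(\hat\theta)\le 1/100$, which is automatic for $\lambda\le N^{-2}$, then $\mathrm{Err}_Y(\hat\theta)\ge\log^{-C}N$ for every $Y\subseteq G$.*

*(b) Let $1/N\le\varepsilon<1$ and $n\ge\varepsilon^{-3}ND\log^CN$. For a $\lambda$ depending only on $N,D,\varepsilon$, with high probability every solution of (1) has*
$$\hat{\mathcal L}(\hat\theta)\le\varepsilon,\qquad \mathrm{Err}_Y(\hat\theta)\le13\varepsilon .$$
*For the sigmoid loss, $Y=G$. For the softmax loss, $Y$ omits the $\lfloor\varepsilon N\rfloor$ labels with the largest embeddings.*

For the deep result, fix an integer $1\le s\le\log N$ and let $L=4s^2$. The hidden layers of each subnetwork alternate between a narrow width $m_1$ and a large width $m_2$, starting with $m_1$, where
$$m_1=1+2(s+1)\lceil\log_2N\rceil,\qquad m_2=m_1+\lceil4N^{1+2/s}\rceil .$$

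**Theorem 2 (deep networks).** *For this architecture, every $G$, every $M\ge1$ and every $\lambda\in[N^{-10},1/n]$, with high probability every solution of (1) satisfies*
$$\hat{\mathcal L}(\hat\theta)+\mathrm{Err}(\hat\theta)=\tilde O\big(N^{1+20/\sqrt L}/n\big).$$

Section 4 outlines the proofs and the appendices complete them. We first discuss what the theorems say.

**Optimality and the effect of depth.** If $n\le N/2$, at least half of the left operands are never observed. Their first-layer weights vanish in any solution of (1), so the network cannot tell them apart. Hence $\mathrm{Err}\ge1/2-1/N$ at every depth. Combining this with the theorems gives:

**Corollary 3.** *Use the sigmoid loss and the widths above. Let $n^*$ be the least $n$ for which some $\lambda\ge N^{-10}$ makes both $\hat{\mathcal L}(\hat\theta)$ and $\mathrm{Err}(\hat\theta)$ at most $\log^{-C-1}N$, with high probability. For every $G$,*
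$$n^*=\tilde\Theta(N\,D(G))\ \text{ at depth }2,\qquad n^*=\tilde\Theta(N)\ \text{ at depth }4\lfloor\log N\rfloor^2 .$$

**The competition between two solutions.** With two layers, the sample can be memorized at squared norm $\tilde O(N\sqrt k)$. Computing the whole table costs $\tilde\Theta(N\sqrt D)$. The threshold is where these quantities meet, as Varma et al. (2023) proposed.

**Overparameterization and adaptivity.** Neither theorem has an upper limit on $M$, although for large $M$ the network can fit any table. In Theorem 2, the architecture and $\lambda$ use no information about $G$ except its order.

**Narrow subnetworks.** The wide layers are needed only to cover all groups at once. Suppose that multiplication has a Boolean circuit of polylogarithmic size under some binary naming of the elements. This holds for all four families in Section 2.2. Then subnetworks of polylogarithmic width and depth already give error $\tilde O(N/n)$ (Appendix D.3). The learner is not told the naming.

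## 4 Proof Overview

### 4.1 Weight Decay as an $\ell_{2/L}$ Penalty

Let $\alpha_j=\prod_l\|\mathbf W_j^{(l)}\|_F$ be the amplitude of subnetwork $j$. Its logits are at most $\sqrt2\,\alpha_j$ in absolute value. The AM–GM inequality gives
$$\|\theta\|^2\ \ge\ L\sum_j\alpha_j^{2/L}.\tag{2}$$
Equality can be reached by rescaling layers, without changing $F_\theta$.

Say that $\theta_0$ *separates* $X\subseteq G\times G$ if, on $X$, the correct logit is at least $1$ and all others are at most $-1$. Let $\tau=12\log N$. Multiplying the logits by $\tau$ makes either loss at most $2Ne^{-\tau}\le\lambda$ on $X$. So if $\theta_0$ separates the sample, comparison with $\tau^{1/L}\theta_0$ gives
$$\hat{\mathcal L}(\hat\theta)+\lambda\|\hat\theta\|^2\le\lambda\big(1+\tau^{2/L}\|\theta_0\|^2\big).\tag{3}$$

### 4.2 Estimation Error Analysis

We use a standard margin bound and two entropy bounds that do not depend on $M$.

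**Lemma 4.** *Fix $t$, $\delta$ and a class $\mathcal H$ of real functions on $G\times G$. With probability at least $1-N^{-2}$, all $f\in\mathcal H$ satisfy*
$$\mathbb P(f>t+2\delta)\le2\,\mathbb P_n(f>t)+8\big(\log\mathcal N(\mathcal H,\delta)+2\log N\big)/n .$$

**Proposition 5.** *Let $L\ge4$ and $P\ge1$, and let each subnetwork have $Q$ weights. Then*
$$\log\mathcal N\big(\{F_\theta:\|\theta\|^2\le LP\},1/20\big)\lesssim P^2QL\log(PQ).$$

This adapts the covering argument of Zhang and Wang (2023): all but $O(P^2)$ subnetworks can be discarded. That fails at $L=2$, where we control the embeddings instead.

**Proposition 6.** *Let $\mathcal F_T$ be the two-layer networks of any width whose embeddings all have norm at most $T\le N$. For $\delta\ge1/20$,*
$$\log\mathcal N(\mathcal F_T,\delta)=\tilde O(NT^4/\delta^2).$$

### 4.3 Approximation Error Analysis

The following networks serve as $\theta_0$ in (3).

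**Proposition 7.** *(i) If $1/2\le k\le N$, then with high probability some two-layer network with $\tilde O(k)$ neurons and $\|\theta_0\|^2=\tilde O(N\sqrt k)$ separates the sample.*

*(ii) Some two-layer network with $\tilde O(D)$ neurons and $\|\theta_0\|^2=\tilde O(N\sqrt D)$ separates $G\times G$.*

**Proposition 8.** *In the architecture of Theorem 2, one subnetwork with $\alpha^{2/L}\le m_1N^{4/s}$ separates $G\times G$.*

The last ingredient shows that the norm in Proposition 7(ii) is necessary. For a two-layer network and sets $A,B,E\subseteq G$, compare the correct logit with the others in its coset of $K$:
$$g(a,b)=\mathbf 1\{a\in A,\ b\in B,\ ab\in E\}\Big(F_\theta(a,b)_{ab}-\operatorname*{mean}_{c\in E\cap abK}F_\theta(a,b)_c\Big).\tag{4}$$

**Proposition 9.** $|\mathbb E g|\le\dfrac{3\|\theta\|^2}{2N\sqrt D}$.

When $k\ll D$, the memorizing network forces $\hat\theta$ to have small norm, so $\mathbb Eg\approx0$. This alone does not force many errors, since a few very negative margins could cancel many positive ones. We exclude that by applying Proposition 6 at every scale.

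## 5 Conclusion and Discussion

Weight decay at depth two and at large depth responds to different properties of a group. Two-layer networks pay for the dimension of its representations. Deep parallel networks pay only for storing a multiplication procedure, which takes nearly linear space for every group.

The results have the following limits.

- They concern global minimizers, and do not show that gradient descent finds them.
- The lower bounds concern cross-entropy and confident prediction. They do not exclude a correct top label with a vanishing margin.
- For the softmax loss at depth two, our upper bound discards an $\varepsilon$ fraction of the labels. The lower bound allows this as well.
- We have not determined the exponent at intermediate depths or for fully connected deep networks.

## A Other Related Works

**Networks and representations.** Chughtai et al. (2023) found irreducible representations in trained networks. Morwani et al. (2024) derive them from margin maximization on the full table. He et al. (2026) and Marchetti et al. (2026) derive them from training dynamics. These works describe which features appear, while we study how many samples are needed.

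**Depth separation under weight decay.** Parkinson et al. (2024) separate depths two and three in sample complexity for a constructed high-dimensional regression target. We follow their strategy of defeating the shallow learner with a cheap interpolant.

**Borrowed tools.** The equivalence (2) appears in Savarese et al. (2019). The eigenvalue multiplicity argument in Proposition 9 is the one Gowers (2008) uses for quasirandom groups. Passing from Rademacher averages to uniform covers through fat shattering follows Srebro et al. (2010). Proposition 7 uses Hebbian storage and Gaussian hyperplane rounding. Proposition 8 implements the lookup scheme of Das et al. (2020), with the short products of Babai and Erdős (1982).

## B Proof of Estimation Error

### B.1 Proof of Lemma 4

Let $\tilde f$ be a center of a minimal cover and $p=\mathbb P(\tilde f>t+\delta)$. By Chernoff's bound, the empirical frequency of this event is below $p/2$ with probability at most $e^{-np/8}$. Take a union bound over the centers for which $p$ exceeds the last term in the lemma. If $\|f-\tilde f\|_\infty\le\delta$, then $\{f>t+2\delta\}\subseteq\{\tilde f>t+\delta\}\subseteq\{f>t\}$, and the claim follows. ∎

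### B.2 Proof of Proposition 5

Sort the amplitudes in decreasing order. By (2), $\alpha_j^{2/L}\le P/j$. With $J=\lceil100P^2\rceil$,
$$\sum_{j>J}\alpha_j\le(P/J)^{L/2-1}\sum_j\alpha_j^{2/L}\le P^2/J\le1/100 .$$
Discarding these subnetworks changes each logit by less than $0.015$.

Balance the remaining subnetworks, so that every layer has norm at most $\sqrt P$. Round each weight toward zero to a multiple of $\eta=(50JL\sqrt Q\,P^{L/2})^{-1}$. No layer norm increases, and each layer moves by at most $\eta\sqrt Q$. Replacing one layer at a time, each logit changes by at most
$$\sqrt2\,JL\eta\sqrt Q\,P^{(L-1)/2}<0.03 .$$
There are at most $(2\sqrt P/\eta+1)^{JQ}$ rounded networks, which gives the bound. ∎

### B.3 Proof of Proposition 6

View the networks as functions on $G^3$, bounded by $2T^2$. If $\delta\ge2T^2$, the zero function is a cover. Otherwise we use Anthony and Bartlett (1999, Theorem 12.8) in the following form. If a class of $[-R,R]$-valued functions on a finite set $\mathcal Z$ has fat-shattering dimension at most $d\ge1$ at scale $\delta/4$, where $\delta\le R$, then its log covering number at scale $\delta$ is $\lesssim d\log^2(2|\mathcal Z|R/\delta)$.

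It therefore suffices to show that $m$ points $(a_i,b_i,c_i)$ can be $\delta/4$-shattered only if $m\lesssim NT^4\delta^{-2}\log^5N$. For independent signs $\epsilon_i$, shattering implies
$$m\delta/4\le\mathbb E\sup_{F\in\mathcal F_T}\sum_i\epsilon_iF(a_i,b_i)_{c_i}.\tag{5}$$

**Sets of symbols.** Give each symbol a volume equal to $m/N$ plus the number of points containing it. Each of the three kinds of symbol has total volume $2m$.

Let $A$ be a set of operands of one kind, $B$ a set of operands of the other kind, and $E$ a set of labels. Let $S(A,B,E)$ be the sum of $\epsilon_i$ over the points that meet $A$, avoid $B$ and meet $E$. Let $e$ be the number of these points, and $r=|A|+|B|+|E|$.

At most $2(3N)^r$ triples have a given $r$. Hoeffding's inequality and a union bound show that $Z=\max|S|/\sqrt{er}$, taken over triples with $e>0$, has $\mathbb EZ\lesssim\sqrt{\log N}$. Also
$$e\le\min(\operatorname{vol}A,\operatorname{vol}E),\qquad r\le(N/m)(\operatorname{vol}A+\operatorname{vol}B+\operatorname{vol}E).$$
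Consequently
$$|S(A,B,E)|\le Z\sqrt{2N/m}\,\sqrt{\operatorname{vol}(E)\operatorname{vol}(A\cup B)}.\tag{6}$$

**One neuron.** Checking the possible signs of $u$ and $v$ gives
$$\sigma(u+v)=\int_0^\infty\big(\mathbf 1\{u>t\}\mathbf 1\{v\ge-t\}+\mathbf 1\{v>t\}\mathbf 1\{u\ge-t\}\big)\,dt.\tag{7}$$
Similarly, $w=\int_0^\infty(\mathbf 1\{w>t\}-\mathbf 1\{w<-t\})\,dt$. For a function $f$ on labels or on operands, put $I(f)=\int_0^\infty\sqrt{\operatorname{vol}\{|f|>t\}}\,dt$. Then (6) yields
$$\Big|\sum_i\epsilon_iw(c_i)\sigma(u(a_i)+v(b_i))\Big|\le4Z\sqrt{2N/m}\;I(w)\,I((u,v)).$$

Let $\|f\|_{\rm vol}$ be the $L^2$ norm for the volume measure. The quantity $\operatorname{vol}\{|f|>t\}$ is at most $\min(4m,\|f\|_{\rm vol}^2/t^2)$, and it vanishes for $t\ge\|f\|_{\rm vol}\sqrt{N/m}$. Thus $I(f)\lesssim\|f\|_{\rm vol}\log N$.

**All neurons.** The bound on the embeddings gives
$$\sum_j\|w_j\|^2_{\rm vol}\le2mT^2,\qquad \sum_j\|(u_j,v_j)\|^2_{\rm vol}\le4mT^2.$$
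By Cauchy–Schwarz, the right side of (5) is $\lesssim T^2\sqrt{Nm}\log^{5/2}N$. This is the required bound on $m$. ∎

## C Proof of Approximation Error

### C.1 From Random Products to ReLU Neurons

**Lemma 10.** *Let $1\le\Lambda\le N$ and $|\beta|\le\Lambda$. Let $\phi:G\to\mathbb R$ and $\xi,\zeta:G\to\{\pm1\}$ be jointly distributed random functions, with each $\phi(a)$ of subexponential norm at most $\Lambda$. Suppose that for $(a,b)\in X$ the number*
$$\mathbb E[\phi(a)\xi(b)\zeta(c)]-\beta$$
*is at least $2$ if $c=ab$ and at most $-2$ otherwise. Then a two-layer network with $\tilde O(\Lambda^2)$ neurons and squared norm $\tilde O(N\Lambda)$ separates $X$.*

*Proof.* Draw $m=\lceil C\Lambda^2\log N\rceil$ independent copies and put $\Lambda'=C\Lambda\log N$, with $C$ large. By Bernstein's inequality and a union bound, some draw has all $N^3$ empirical means within $1$ of their expectations, and all $|\phi_j(a)|\le\Lambda'$. For this draw,
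$$\phi_j(a)\xi_j(b)=\sigma\big(\phi_j(a)+\Lambda'\xi_j(b)\big)+\sigma\big(-\phi_j(a)-\Lambda'\xi_j(b)\big)-\sigma(\Lambda').$$
Hence $\frac1m\sum_j\phi_j(a)\xi_j(b)\zeta_j(c)-\beta\sigma(1)$ is a network with $3m+1$ neurons that separates $X$.

A neuron with input weights bounded by $x$ and output weights bounded by $y$ has squared norm at most $3Nxy$ after balancing. The total is at most $3N(3\Lambda'+\Lambda)$. ∎

### C.2 Proof of Proposition 7

**(i) Memorizing.** Let $X$ be the set of observed pairs. With high probability, each left operand occurs in $O(k\log N)$ of them. Let all values of $\xi$ and $\zeta$ be independent uniform signs, and put
$$\phi(a)=4\sum_{b:(a,b)\in X}\xi(b)\zeta(ab).$$
Then $\mathbb E[\phi(a)\xi(b)\zeta(c)]=4\cdot\mathbf 1\{(a,b)\in X,\ c=ab\}$. For fixed $a$ the summands are independent signs. Lemma 10 applies with $\beta=2$ and $\Lambda\lesssim\sqrt{k\log N}$.

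**(ii) Generalizing.** We first construct a random real orthogonal representation $R$, of dimension $d\le2D$, such that
$$\mathbb E[\operatorname{tr}R(x)/d]\le1-\gamma\quad\text{for all }x\ne1,\qquad\gamma=1/(2\log_2^2N).\tag{8}$$

Choose irreducible representations of dimension at most $D$ one at a time, each shrinking the common kernel, until that kernel is trivial. Each step at least halves it, so at most $\log_2N$ are needed.

Let $\rho$ be one of them with $\rho(x)\ne I$. The normal closure of $x$ is generated by at most $\log_2N$ conjugates of $x$, because each new generator at least doubles the subgroup. Its fixed space is a proper $G$-invariant subspace, so it is zero. Codimensions are subadditive under intersection, and hence
$$\operatorname{rank}(\rho(x)-I)\ge\dim\rho/\log_2N .$$
So at least a $1/\log_2N$ fraction of the eigenvalues of $\rho(x)$ differ from $1$.

Apply a uniformly random Galois automorphism of $\mathbb Q(e^{2\pi i/N})$ to the character of $\rho$. The result is again a character of the same degree. An eigenvalue of order $o>1$ becomes a uniform primitive $o$-th root of unity. These roots sum to $0$ or $\pm1$, so their mean is $-1$ if $o=2$ and at most $1/2$ otherwise. The expected normalized character at $x$ is therefore at most $1-1/(2\log_2N)$.

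Now pick $\rho$ uniformly from the list and conjugate its character at random. Regard a unitary representation with the resulting character as a real orthogonal one. Normalized traces never exceed $1$, so (8) follows.

Given $R$, draw a uniform unit vector $\boldsymbol z$ and standard Gaussian vectors $\boldsymbol g_1,\boldsymbol g_2$ in $\mathbb R^d$, independently. Set
$$\xi(b)=\operatorname{sign}\langle\boldsymbol g_1,R(b)\boldsymbol z\rangle,\quad\zeta(c)=\operatorname{sign}\langle\boldsymbol g_2,R(c)\boldsymbol z\rangle,\quad\phi(a)=\frac{2\pi}{\gamma}\langle\boldsymbol g_2,R(a)\boldsymbol g_1\rangle .$$
For a unit vector $\boldsymbol y$, we have $\mathbb E[\boldsymbol g_1\operatorname{sign}\langle\boldsymbol g_1,\boldsymbol y\rangle]=\sqrt{2/\pi}\,\boldsymbol y$. Thus
$$\mathbb E[\phi(a)\xi(b)\zeta(c)]=\frac4\gamma\,\mathbb E\big[\operatorname{tr}R(c^{-1}ab)/d\big].$$
This equals $4/\gamma$ if $c=ab$ and is at most $4/\gamma-4$ otherwise. Given $R$, the inner product in $\phi(a)$ is distributed as a sum of $d$ independent products of two Gaussians. Lemma 10 applies with $\beta=4/\gamma-2$ and $\Lambda\lesssim\sqrt D/\gamma$. ∎

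### C.3 Proof of Proposition 8

**Short products.** If $X\subseteq G$ misses a fraction $p$ of $G$, then $X\cup Xx$ misses a fraction $p^2$ on average over $x$. Start from $\{1\}$ and choose $x$ greedily $q=\lceil2\log_2N\rceil$ times. The fraction missed is at most $(1-1/N)^{2^q}<1/N$, so it is zero.

Every element is therefore a subproduct of one fixed sequence of length $q$. Splitting that sequence into $s$ consecutive blocks gives
$$G=X_1\cdots X_s,\qquad |X_i|\le2^{\lceil q/s\rceil}\le4N^{2/s}.$$
Fix a factorization $b=x_1\cdots x_s$ for each $b$.

**The subnetwork.** Give the elements distinct names of $r=\lceil\log_2N\rceil$ bits. Let $\kappa(x)$ be the name of $x$ followed by its complement. Then $\langle\kappa(x),\kappa(y)\rangle$ equals $r$ if $x=y$ and is at most $r-1$ otherwise.

The first layer writes the state $(1,\kappa(a),\kappa(x_1),\dots,\kappa(x_s))$. Round $i$ replaces the running product $y=ax_1\cdots x_{i-1}$ by $yx_i$, in two layers. The wide layer copies the state and, for each $(y',x')\in G\times X_i$, computes
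$$\sigma\big(\langle\kappa(y'),\kappa(y)\rangle+\langle\kappa(x'),\kappa(x_i)\rangle-(2r-1)\big)=\mathbf 1\{y'=y,\ x'=x_i\}.$$
The narrow layer sums these indicators with weights $\kappa(y'x')$ and copies the rest of the state.

After $s$ rounds, the remaining hidden layers only copy. The last layer outputs the logits $2\langle\kappa(c),\kappa(ab)\rangle-(2r-1)$, which separate $G\times G$.

**Its amplitude.** Each of the $2s+2$ working layers has at most $m_1m_2$ entries, of size at most $2r$. Its squared norm is thus at most $N^4$. Each copying layer has squared norm at most $m_1$. Therefore $\alpha^{2/L}\le m_1N^{4(2s+2)/L}\le m_1N^{4/s}$. ∎

### C.4 Proof of Proposition 9

Let $h:G\to\mathbb R$ sum to zero on every coset of $K$, and let $\mathbf H=(h(ab))_{a,b}$. The $(b,b')$ entry of $\mathbf H^\top\mathbf H$ depends only on $b^{-1}b'$, so its eigenspaces are invariant under left translation.

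The matrix $\mathbf H$ annihilates functions that are constant on cosets of $K$. So a complex eigenspace with nonzero eigenvalue contains an irreducible representation on which $K$ acts nontrivially. Its dimension is therefore at least $D$. It follows that
$$\|\mathbf H\|_{\rm op}^2\le\|\mathbf H\|_F^2/D=N\|h\|_2^2/D.$$

By (7), the matrix $(\sigma(u(a)+v(b)))_{a,b}$ equals
$$\sigma(u)\mathbf 1^\top+\mathbf 1\sigma(v)^\top-\int_0^\infty\big(\mathbf 1_{u>t}\mathbf 1_{v<-t}^\top+\mathbf 1_{u<-t}\mathbf 1_{v>t}^\top\big)\,dt.$$
The nuclear norm of $\mathbf 1_U\mathbf 1_V^\top$ is at most $(|U|+|V|)/2$. The integral thus has nuclear norm at most $(\|u\|_1+\|v\|_1)/2$, and the whole matrix at most $\frac32\sqrt N(\|u\|_2+\|v\|_2)$. Setting rows or columns to zero does not increase this.

Define
$$h_j(c)=\mathbf 1\{c\in E\}\Big(w_j(c)-\operatorname*{mean}_{E\cap cK}w_j\Big).\tag{9}$$
This is an orthogonal projection of $w_j$, and it sums to zero on cosets. Moreover,
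$$g(a,b)=\mathbf 1_A(a)\mathbf 1_B(b)\sum_jh_j(ab)\,\sigma(u_j(a)+v_j(b)).$$
Duality of the operator and nuclear norms gives
$$|\mathbb Eg|\le\frac{3}{2N\sqrt D}\sum_j\|w_j\|_2(\|u_j\|_2+\|v_j\|_2)\le\frac{3\|\theta\|^2}{2N\sqrt D}.\qquad∎$$

## D Proof of the Main Theorems

### D.1 Proof of Theorem 1(a)

By Proposition 7(i) and (3), there is a deterministic $P\ge1$ with $P=\tilde O(\sqrt k)$ such that, with high probability,
$$\|\hat\theta\|^2\le NP,\qquad\hat{\mathcal L}(\hat\theta)\le\lambda NP.$$
The second bound is below $1/100$ if $\lambda\le N^{-2}$.

**Cross-entropy.** Take $A=B=E=G$ in (4). Keep only the labels in $abK$ in the softmax loss and apply Jensen's inequality. This gives $\ell_{\rm soft}\ge\log|K|-g$, and Proposition 9 proves the first claim.

**Positive margins.** Let $\varepsilon=\mathrm{Err}_Y(\hat\theta)$. We may assume $\varepsilon\le1/40$, and then $|G\setminus Y|\le N/40$. Put $T^2=40P$ and call a symbol *light* if its embedding has norm at most $T$. At most $N/40$ symbols are not light.

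Let $A$ and $B$ be the light left and right operands. Obtain $E$ from the light labels in $Y$ by removing each one that is alone in its coset of $K$. Since $|K|\ge2$, this at most doubles the number of missing labels. The indicator in (4) therefore equals $1$ with probability at least $0.9$.

On a non-error input with indicator $1$, the correct logit exceeds every other logit in $Y$ by at least $\log2$. There $g\ge\frac12\log2>1/3$. Writing $g=g_+-g_-$, we obtain
$$\mathbb Eg_+\ge1/4,\qquad\mathbb P(g_->0)\le\varepsilon.\tag{10}$$

**Negative margins.** Always $g_-\le\ell_{\rm soft}$. The vectors $(h_j(c))_j$ in (9) have norm at most $2T$. So $g$ belongs to the fixed class of functions
$$\mathbf 1_A(a)\mathbf 1_B(b)F(a,b)_{ab},\qquad A,B\subseteq G,\quad F\in\mathcal F_{2T},$$
and $|g|\le4T^2$. For $1\le t\le4T^2$, Proposition 6 bounds the entropy of this class at scale $t/4$ by $\tilde O(NT^4/t^2)$. This absorbs the $4^N$ choices of $A$ and $B$.

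Apply Lemma 4 to $-g$ at every power of two in this range. Since $T^4/k=\tilde O(1)$, there is $\Gamma=\tilde O(1)$, $\Gamma\ge1$, such that with high probability
$$\mathbb P(g_->t)\le2\,\mathbb P_n(\ell_{\rm soft}>t/4)+4\Gamma/t^2\qquad\text{for all }t\ge1.$$
This holds simultaneously for all minimizers and all $Y$. Integrate it over $t\ge100\Gamma$, and use (10) for smaller $t$:
$$\mathbb Eg_-\le100\Gamma\varepsilon+8\hat{\mathcal L}(\hat\theta)+0.04\le100\Gamma\varepsilon+0.12 .$$

For $C$ large, Proposition 9 gives $\mathbb Eg\le3P/(2\sqrt D)\le0.01$. With (10), we get $0.25\le0.13+100\Gamma\varepsilon$. Hence $\varepsilon\ge1/(1000\Gamma)\ge\log^{-C}N$. ∎

### D.2 Proof of Theorem 1(b)

By Proposition 7(ii) and (3), the minimum of (1) is at most $\lambda NP$ for some $1\le P=\tilde O(\sqrt D)$ depending only on $N$ and $D$. Choose $\lambda=\varepsilon/(NP)$. Then $\hat{\mathcal L}(\hat\theta)\le\varepsilon$ and $\|\hat\theta\|^2\le NP$.

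**Label embeddings.** We claim that every label in $Y$ has embedding norm at most $T$, where $T^2=4P\log N/\varepsilon$. For the softmax loss this follows from the definition of $Y$.

For the sigmoid loss, with high probability each label occurs at most $2k$ times. Set the embedding of a label $c$ to zero. Only the terms of the loss belonging to $c$ change. They were nonnegative, and their new total is at most $2k\log(1+N)+k$. Optimality therefore gives
$$\lambda\sum_jw_j(c)^2\le4\log N/N,$$
which proves the claim.

**Generalization.** Let $A$ and $B$ be the operands with embedding norm at most $T$. Together they omit at most $\varepsilon N$ symbols. Let $f(a,b)$ be the softmax loss restricted to $Y$ when $a\in A$, $b\in B$ and $ab\in Y$, and zero otherwise.

Setting all omitted embeddings to zero leaves $f$ unchanged and puts the network in $\mathcal F_T$. The loss is $2$-Lipschitz in the supremum norm of the logits, and there are $8^N$ choices of $A,B,Y$. By Proposition 6, the class of such $f$ has entropy $\tilde O(ND/\varepsilon^2)$ at scale $1/10$.

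We have $f\le\ell_{\rm soft}$, and an error on a retained input implies $f>\log(3/2)>0.4$. Lemma 4 with $t=1/5$ and Markov's inequality give
$$\mathrm{Err}_Y(\hat\theta)\le2\varepsilon+10\hat{\mathcal L}(\hat\theta)+\tilde O\big(ND/(\varepsilon^2n)\big)\le13\varepsilon.\qquad∎$$

### D.3 Proof of Theorem 2

Balance the subnetwork of Proposition 8 and set all other subnetworks to zero. By (2) and (3),
$$\|\hat\theta\|^2\le LP,\qquad\hat{\mathcal L}(\hat\theta)\le LP/n,\qquad P=2\sqrt\tau\,m_1N^{4/s}.$$
Apply Lemma 4 to the softmax loss with $t=1/5$ and $\delta=1/10$, using the cover from Proposition 5. With high probability,
$$\hat{\mathcal L}(\hat\theta)+\mathrm{Err}(\hat\theta)\lesssim P^2QL\log(PQ)/n.\tag{11}$$
Here $Q\le Lm_1m_2=\tilde O(N^{1+2/s})$ and $P^2=\tilde O(N^{8/s})$. Since $10/s=20/\sqrt L$, the theorem follows. ∎

**Narrow subnetworks.** Suppose a circuit of NOR gates computes $\kappa(ab)$ from the names of $a$ and $b$, for some naming by $r$ bits. Let it have at most $S$ inputs and gates in total, where $\log N\le S\le\operatorname{polylog}N$. Use width $S+1$ and depth $L=S+2$.

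The first layer writes the two names and the constant $1$. Each later hidden layer copies the existing wires and evaluates at most one gate, as $\sigma(1-x-y)$. The output layer is the one in Appendix C.3.

The first and last layers have squared norm at most $N^2$, and the others at most $S+4$. Hence $\alpha^{2/L}\lesssim S$. The argument leading to (11) now has $P=\tilde O(1)$ and $Q=\tilde O(N)$, and gives error $\tilde O(N/n)$. ∎
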